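# Accelerated Single-Call Methods for Nonconvex-Nonconcave Min-Max Optimization in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inclusion problems with an $L$-Lipschitz operator under $\rho$-comonotonicity, $\rho<0$, a standard model of structured nonconvex-nonconcave min-max optimization. Cai and Zheng (2023) obtained an $O(1/T)$ last-iterate rate with one operator call and one resolvent per iteration, in the Euclidean norm and for $\rho\ge-\frac1{60L}$. We remove the Euclidean assumption and enlarge the range. Our single-call single-resolvent method works in *every norm* for $\rho>-\frac1{16L}$, a range that depends on neither the norm nor the dimension. Its last iterate has tangent residual $O(1/T)$ in $\ell_p$ for $1<p\le2$, which is optimal, $O(\log n/T)$ in $\ell_1^n$, and $O(T^{-2/p})$ in $\ell_p$ for $p>2$. For $1<p\le 2$ the method also covers $\rho>-\frac{p-1}{L}$, hence all $\rho>-\frac1L$ in the Euclidean case. In the same ranges, we obtain best-iterate rates under the weak Minty variational inequality (MVI).

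## 1 Introduction

Min-max problems in learning often come with a natural non-Euclidean geometry. Mixed strategies and distributions are measured in $\ell_1$, and matrices in Schatten norms. Converting such a problem to the Euclidean norm can multiply its Lipschitz constant $L$ by a power of the dimension.

For convex-concave problems, this conversion only costs time. For nonconvex-nonconcave problems it can cost the whole guarantee, because the theory of negative comonotonicity and the weak MVI requires $|\rho|L$ to be below a constant. Diakonikolas et al. (2021) formulated the weak MVI in $\ell_p$, but their results for $p\neq2$ require $\rho=0$. This leads to the following question.

> *Can single-call methods be accelerated on negatively comonotone problems outside Euclidean space?*

We show that they can, with a range of $\rho$ that is the same in every norm. Table 1 gives a comparison.

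| Algorithm | 1-Call? | Norm | Bound on $\lvert\rho\rvert L$ | Rate |
|---|---|---|---|---|
| Lee and Kim (2021); Cai et al. (2024) | no | $\ell_2$ | $1/2$ | $1/T$ |
| Alacaoglu et al. (2024) | inner loop | $\ell_2$ | $1$ | $\log T/T$ |
| Cai and Zheng (2023) | yes | $\ell_2$ | $1/60$ | $1/T$ |
| Tran-Dinh (2023) | yes | $\ell_2$ | $1/(2\sqrt{34})$ | $1/T$ |
| **This paper** | yes | $\ell_2$ | $1$ | $1/T$ |
| | yes | $\ell_p$, Schatten-$p$, $1<p\le2$ | $\max\{p-1,1/16\}$ | $1/((p-1)T)$ |
| | yes | $\ell_1^n$ | $1/16$ | $\log n/T$ |
| | yes | $\ell_p$, $2<p<\infty$ | $1/16$ | $T^{-2/p}$ |
| | yes | any norm on $\mathbb R^n$ | $1/16$ | $n/T$ |

*Table 1: Residual after $T$ operator calls under comonotonicity, in units of $L\|z_0-z^*\|$, for fixed $|\rho|L$ strictly below the stated bound.*

### 1.1 Our Contributions

**Inclusion Problem.** Let $E=F+A$, with $F$ single-valued and $A$ maximally monotone. The task is to find $z^*$ with $0\in E(z^*)$. Constrained min-max optimization corresponds to $F=(\nabla_xf,-\nabla_yf)$, with $A$ a normal cone.

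**Example 1.** For $a,b\in\mathbb R$ and $x,y\in\mathbb R^k$, consider
$$\min_{a,x}\max_{b,y}\ ab-\tfrac1{80}(a^2-b^2)+\Big(\sum_i x_i\Big)\Big(\sum_i y_i\Big).$$
Its operator is linear, with $\langle F(z),z\rangle=-\frac1{40}(a^2+b^2)$ and $\|F(z)\|_\infty^2\ge\frac12(a^2+b^2)$. In $\ell_1$ we therefore have $L=1$ and $\rho=-\frac1{20}$ for every $k$. In $\ell_2$ we have $|\rho|L\ge k/41$, so for large $k$ no $\ell_2$ result in Table 1 applies.

**Contribution 1:** We give a single-call single-resolvent method for weak MVI problems with $\rho>-\frac1{16L}$ in any norm (Theorem 1). The range extends to $\rho>-\sigma/L$ if $\frac12\|\cdot\|^2$ is $\sigma$-strongly convex.

**Contribution 2:** Our main result accelerates this method under comonotonicity, with no loss in the range of $\rho$ (Theorem 2). The order $1/T$ cannot be improved in any normed space of large dimension (Proposition 1).

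### 1.2 Related Works

**Structured Nonconvex-Nonconcave Min-Max Optimization.** The closest result is Theorem 2 of Cai and Zheng (2023). The range $\rho>-1/L$ was reached in the Euclidean norm by Alacaoglu et al. (2024), using an inner loop that costs a logarithmic factor. Our Euclidean case needs neither. Two different step sizes were used for weak MVI problems by Diakonikolas et al. (2021) and, for the optimistic method, by Böhm (2022). Bi (2026) shows that the latter method handles $\rho>-1/L$ for unconstrained Euclidean problems. We know of no earlier dimension-free guarantee for $\rho<0$ in $\ell_p$ with $p\ne2$, accelerated or not.

**Techniques.** Comparing all iterates with a terminal point, with the weights of Lemma 2, comes from the dual Halpern method of Yoon et al. (2024). Scaling the increments of an online learner by a linearly decaying factor is due to Defazio et al. (2023) in convex minimization. Pairing a norm step with a mirror step is familiar from linear coupling (Allen-Zhu and Orecchia, 2017).

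The difficulty specific to our setting is the following. In Euclidean space, the substitution $z\mapsto z+|\rho|u$ turns a comonotone graph into a monotone one. This substitution is unavailable in other norms. We replace it with a comparison against a point of the graph that the algorithm never computes (Lemmas 3 and 4).

## 2 Preliminaries

**Basic Notations.** Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. The duality map $\mathcal J=\partial(\frac12\|\cdot\|^2)$ is positively homogeneous, and
$$j\in\mathcal J(d)\iff\langle j,d\rangle=\|d\|^2=\|j\|_*^2 .$$
The norm is *$\sigma$-convex* if $\langle j-j',d-d'\rangle\ge\sigma\|d-d'\|^2$ for all $j\in\mathcal J(d)$ and $j'\in\mathcal J(d')$. Necessarily $\sigma\le1$.

**Resolvent.** The oracle $\mathrm{Res}_\gamma(p,w)$ returns any pair $(z,c)$ with
$$c\in A(z),\qquad-\gamma(w+c)\in\mathcal J(z-p).$$
Such a pair exists because $\gamma A+\mathcal J(\cdot-p)$ is maximally monotone and coercive, hence onto. In the Euclidean norm, $z=(I+\gamma A)^{-1}(p-\gamma w)$. If $A$ is the normal cone of $\mathcal Z$, then $z$ minimizes $\langle w,z\rangle+\frac1{2\gamma}\|z-p\|^2$ over $\mathcal Z$, and $c$ is the multiplier.

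**Mirror Map.** The geometry enters our rates through one constant.

**Definition 1.** Let $K\ge1$. A differentiable function $\psi$ with $\psi(0)=0$ is *$K$-admissible* for horizon $T$ if, for all $y,y'$,
$$\psi(y)\ge\frac{\|y\|_*^2}{2K},\qquad\|\nabla\psi(y)\|\le\frac{3\|y\|_*}{K},$$
$$\|\nabla\psi(y)-\nabla\psi(y')\|\le\max\Big\{\|y-y'\|_*,\ \frac{\max(\|y\|_*,\|y'\|_*)}{5\sqrt{KT}}\Big\}.$$

**Fact 1.** A $K$-admissible function exists with:

1. $K=1/\sigma$ for a $\sigma$-convex norm. Here $\psi=\frac\sigma2\|\cdot\|_*^2$, and $\nabla\psi$ is $1$-Lipschitz. For $\ell_p$ and Schatten-$p$ with $1<p\le2$, one has $\sigma=p-1$.
2. $K=2e\ln n$ for $\ell_1^n$, $n\ge3$.
3. $K=225\,T^{1-2/p}$ for $\ell_p$, $2<p<\infty$.
4. $K=2n$ for every norm.

The proof is in Appendix B.

### 2.1 Problem Formulation

**Assumption 1.** $A$ is maximally monotone, $\|F(z)-F(z')\|_*\le L\|z-z'\|$ for all $z,z'$, and $0\in E(z^*)$ for some $z^*$.

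**Assumption 2 (Comonotonicity).** $\langle u-u',z-z'\rangle\ge\rho\|u-u'\|_*^2$ whenever $u\in E(z)$ and $u'\in E(z')$.

**Assumption 3 (Weak MVI).** $\langle u,z-z^*\rangle\ge\rho\|u\|_*^2$ whenever $u\in E(z)$.

Assumption 2 implies Assumption 3. We write $R=\|z_0-z^*\|$, where $z_0$ is the starting point. Throughout, we fix $\delta\in(0,1]$ and one of the regimes below, and we assume
$$\rho\ge-(1-\delta)\kappa/L.\tag{1}$$
The regime determines $\kappa$ and two step sizes $\gamma,\eta$.

| Regime | Norm and mirror map | $\kappa$ | $\gamma L$ | $\eta L$ |
|---|---|---|---|---|
| A | any norm, any $K$-admissible $\psi$ | $1/16$ | $1/6$ | $\delta/96$ |
| B | $\sigma$-convex with $\sigma\ge\frac1{16}$, and $\psi,K$ from Fact 1(1) | $\sigma$ | $\sigma(1-\delta/6)$ | $(\delta/18)^3$ |
| C | Euclidean, and $\psi,K$ from Fact 1(1) with $\sigma=1$ | $1$ | $1-\delta/6$ | $\delta^2/108$ |

Replacing $(F,A,\rho,\gamma,\eta)$ by $(F/L,A/L,\rho L,\gamma L,\eta L)$ leaves the points generated by our algorithms unchanged. **In the proofs of the upper bounds we therefore take $L=1$** and write $r=(1-\delta)\kappa<1$, so that $\rho\ge-r$.

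### 2.2 Convergence Measure

We use the tangent residual in the dual norm,
$$r^{tan}(z)=\min_{c\in A(z)}\|F(z)+c\|_*.$$
For a variational inequality over a set $\mathcal Z$ of diameter $D$, it controls the gap: $\max_{z'\in\mathcal Z}\langle F(z),z-z'\rangle\le D\,r^{tan}(z)$.

## 3 Mirror Optimistic Gradient for Weak MVI Problems

The *Mirror Optimistic Gradient* method starts from $z_0$ and $G_0=0$. For $t=1,\dots,T$ it sets
$$\begin{aligned}x_t&=z_0+\nabla\psi(-\eta G_{t-1}),\\(z_t,c_t)&=\mathrm{Res}_\gamma\big(x_t,F(z_{t-1})\big),\\G_t&=G_{t-1}+F(z_t)+c_t.\end{aligned}\tag{MOG}$$
The center $x_t$ moves by the mirror map, while the resolvent uses the norm itself. This separation keeps $K$ out of the range of $\rho$. In the Euclidean case with $\eta=\gamma$, the method is the optimistic gradient method analyzed by Cai and Zheng (2023).

**Theorem 1.** Under Assumptions 1 and 3 and condition (1), in each regime, MOG satisfies
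$$\min_{t\in[T]}r^{tan}(z_t)^2\le\frac{60\,KLR^2}{\kappa\delta\eta\,T}.$$

We prove the key estimate for a class of sequences, so that it can be reused in Section 4. Given $(v_t,g_t,e_t)_{t=1}^T$, put $v_0=x_0=z_0$, $d_0=0$, and
$$G_t=\sum_{i\le t}g_i,\qquad M=\max_{t\le T}\|G_t\|_*,\qquad x_t=z_0+\nabla\psi(-\eta G_{t-1}),$$
$$d_t=v_t-x_t,\qquad s_t=v_t-v_{t-1},\qquad j_t=-\gamma(g_t-e_t).$$
Note that $x_1=z_0$, so $s_1=d_1$. We call the sequence *optimistic* if:

- **(P1)** $j_t\in\mathcal J(d_t)$;
- **(P2)** $\|e_t\|_*\le\|s_t\|$;
- **(P3)** $\langle g_t-e_t-g_{t-1},s_t\rangle\ge0$ for $t\ge2$;
- **(P4)** $\|d_1\|^2\le6R^2$.

For a fixed $\tau$ and a sequence $a$, write $|a|=(\sum_{t=1}^\tau\|a_t\|^2)^{1/2}$, with the dual norm for $g$ and $e$.

**Lemma 1.** Let $\lambda=\kappa(1-\delta/2)$. Every optimistic sequence satisfies, for $0\le\tau\le T$,
$$\sum_{t\le\tau}\langle g_t,v_t-z^*\rangle\le R\|G_\tau\|_*-\frac{\eta\|G_\tau\|_*^2}{2K}-\lambda|g|^2+\frac{9R^2}\eta+\frac{\eta M^2}{8K}.$$
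In Regimes B and C the last term can be omitted.

*Proof.* The case $\tau=0$ is trivial. Let $\tau\ge1$ and $\xi_t=x_t-x_{t-1}$.

**The Mirror Step.** Put $h_t=\max\{\|g_t\|_*,M/(5\sqrt{KT})\}$. Definition 1 and the mean value theorem give $\|\xi_{t+1}\|\le\eta h_t$ and
$$\psi(-\eta G_t)\le\psi(-\eta G_{t-1})-\eta\langle g_t,x_t-z_0\rangle+\eta^2h_t^2.$$
Set $\Lambda^2=|g|^2+M^2/(25K)$, so that $\sum_{t\le\tau}h_t^2\le\Lambda^2$. Summing over $t$ gives $|\xi|\le\eta\Lambda$ and
$$\sum_{t\le\tau}\langle g_t,x_t-z^*\rangle\le R\|G_\tau\|_*-\frac{\eta\|G_\tau\|_*^2}{2K}+\eta\Lambda^2.\tag{2}$$
In Regimes B and C, $\nabla\psi$ is $1$-Lipschitz, so both bounds hold with $\Lambda=|g|$. It remains to bound $\sum_{t\le\tau}\langle g_t,d_t\rangle$.

**Regime A.** By (P2), $|e|\le2|d|+\eta\Lambda$. Since $g_t=-6j_t+e_t$, (P1) gives
$$\sum_{t\le\tau}\langle g_t,d_t\rangle\le-4|d|^2+\eta|d|\Lambda,\qquad|g|\le8|d|+\eta\Lambda,\qquad6|d|\le|g|+|e|.$$
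The third inequality implies $|d|\le\Lambda/2$. The second then implies $|g|^2\le64|d|^2+9\eta\Lambda^2$. Hence
$$\sum_{t\le\tau}\langle g_t,d_t\rangle+\eta\Lambda^2\le-\frac{|g|^2}{16}+3\eta\Lambda^2\le-\lambda|g|^2+\frac{\eta M^2}{8K}.$$
Together with (2), this proves the claim.

**Regimes B and C.** Let $\theta=\delta/6$, so that $\gamma=\sigma(1-\theta)$. We first show
$$|s|^2\le\frac{2\|d_1\|^2}\theta+\frac{2\theta^2}9|g|^2.\tag{3}$$
For $t\ge2$, (P3) reads $\langle j_t-j_{t-1}+\gamma e_{t-1},s_t\rangle\le0$. Therefore
$$\langle j_t-j_{t-1},s_t\rangle\le\gamma\|s_{t-1}\|\|s_t\|.\tag{4}$$

In Regime B, $\eta=\theta^3/27$. Since $d_t-d_{t-1}=s_t-\xi_t$, $\sigma$-convexity and (4) give
$$\sigma\big(\|s_t\|^2-2\|s_t\|\|\xi_t\|\big)\le\langle j_t-j_{t-1},s_t-\xi_t\rangle\le\gamma\|s_{t-1}\|\|s_t\|+(\|d_t\|+\|d_{t-1}\|)\|\xi_t\|.$$
Sum over $2\le t\le\tau$, use $|d|\le\sigma(|g|+|s|)$ and $|\xi|\le\eta|g|$, and divide by $\sigma$. As $8\eta\le\theta$, we get
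$$\theta|s|^2\le\|d_1\|^2+4\eta|s||g|+2\eta|g|^2\le\|d_1\|^2+\tfrac\theta2|s|^2+3\eta|g|^2,$$
which is (3).

In Regime C, $\eta=\theta^2/3$ and $j_t=d_t$. So (4) gives $\|s_t\|\le(1-\theta)\|s_{t-1}\|+\|\xi_t\|$. By convexity, $\|s_t\|^2\le(1-\theta)\|s_{t-1}\|^2+\|\xi_t\|^2/\theta$. Summing yields $\theta|s|^2\le\|d_1\|^2+\eta^2|g|^2/\theta$, which implies (3).

In both regimes, (P1) and the triangle inequality give
$$\langle g_t,d_t\rangle\le-\gamma\|g_t-e_t\|_*^2+\gamma\|e_t\|_*\|g_t-e_t\|_*\le-\gamma\|g_t\|_*^2+3\gamma\|g_t\|_*\|e_t\|_*.$$
Now use $3|g||e|\le\theta|g|^2+\frac9{4\theta}|s|^2$, then (3), (P4) and $\eta\le\gamma\theta/2$:
$$\sum_{t\le\tau}\langle g_t,d_t\rangle+\eta|g|^2\le-\gamma(1-2\theta)|g|^2+\frac{27R^2}{\theta^2}.$$
Finally, $\gamma(1-2\theta)\ge\sigma(1-3\theta)=\lambda$ and $\eta\le\theta^2/3$. Adding (2) finishes the proof. ∎

*Proof of Theorem 1.* Take $v_t=z_t$, $g_t=F(z_t)+c_t$ and $e_t=F(z_t)-F(z_{t-1})$. Then (P1) is the definition of the resolvent, (P2) is Lipschitz continuity, and (P3) is monotonicity of $A$.

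For (P4), apply monotonicity to $-F(z_0)-j_1/\gamma\in A(z_1)$ and $-F(z^*)\in A(z^*)$. This gives $\langle j_1,z_1-z^*\rangle\le\gamma R\|z_1-z^*\|$. Hence $\|d_1\|^2-R\|d_1\|\le R(\|d_1\|+R)$, and so $\|d_1\|\le(1+\sqrt2)R$.

The weak MVI bounds the left side of Lemma 1 from below by $-r|g|^2$. Thus, with $W_\tau=\frac{\kappa\delta}2|g|^2$,
$$\frac{\eta\|G_\tau\|_*^2}{2K}+W_\tau\le R\|G_\tau\|_*+\frac{9R^2}\eta+\frac{\eta M^2}{4K}\qquad(0\le\tau\le T).\tag{5}$$
For any numbers $W_\tau\ge0$, inequality (5) implies
$$M\le9KR/\eta,\qquad W_\tau\le30KR^2/\eta.\tag{6}$$
Indeed, at an index with $\|G_\tau\|_*=M$ it gives $\frac{\eta M^2}{4K}\le RM+\frac{9KR^2}{\eta}$, so $M\le(2+\sqrt{40})KR/\eta$. The second bound then follows from $Ry-\frac{\eta y^2}{2K}\le\frac{KR^2}{2\eta}$. Taking $\tau=T$ in (6) proves the theorem. ∎

## 4 Accelerated Mirror Optimistic Gradient for Negatively Comonotone Problems

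Fix the horizon $T$. Let $m=192K/(\delta\eta L)$ in Regimes A and B, and $m=0$ in Regime C. Put
$$N=T+m,\qquad\beta_t=\frac{N-t+1}N.$$
The *Accelerated Mirror Optimistic Gradient* method starts from $v_0=z_0$ and $G_0=0$. For $t=1,\dots,T$ it sets
$$\begin{aligned}x_t&=z_0+\nabla\psi(-\eta G_{t-1}),\qquad p_t=z_{t-1}+\beta_t(x_t-v_{t-1}),\\(z_t,c_t)&=\mathrm{Res}_\gamma\big(p_t,\ F(z_{t-1})-G_{t-1}/N\big),\\v_t&=x_t+(z_t-p_t)/\beta_t,\\g_t&=\big(F(z_t)+c_t-G_{t-1}/N\big)/\beta_t,\qquad G_t=G_{t-1}+g_t.\end{aligned}\tag{AMOG}$$
After the initial evaluation of $F(z_0)$, each iteration calls $F$ once, at a point of $\operatorname{dom}A$, and calls the resolvent once. The method stores $O(1)$ vectors and does not need to know $R$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. There is an absolute constant $C$ such that, for every $T\ge1$ and $\delta\in(0,1]$, AMOG satisfies the following.

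**(A)** In any norm, if $\rho\ge-\dfrac{1-\delta}{16L}$, then $\ r^{tan}(z_T)\le\dfrac{CK}{\delta^2}\cdot\dfrac{LR}T$.

**(B)** In a $\sigma$-convex norm with $\sigma\ge\frac1{16}$, if $\rho\ge-\dfrac{(1-\delta)\sigma}L$, then $\ r^{tan}(z_T)\le\dfrac C{\delta^5}\cdot\dfrac{LR}T$.

**(C)** In the Euclidean norm, if $\rho\ge-\dfrac{1-\delta}L$, then $\ r^{tan}(z_T)\le\dfrac{580}{\delta^2}\cdot\dfrac{LR}T$.

The rates in Table 1 follow from Fact 1.

**Remark 1.** Unlike the method of Cai and Zheng, AMOG uses the horizon. If $T$ is unknown, run it from $z_0$ with horizons $1,2,4,\dots$ and report the end point of the latest completed run. This gives the same bounds at all times, up to a factor of $4$. The constant $C$ in our proof is large, and we have not optimized it.

**Proof Sketch.** The increments of $z_t$ and of $F(z_t)+c_t$ are those of $v_t$ and $g_t$, multiplied by the same factor $\beta_t$. So the auxiliary sequence is optimistic, although it need not lie on the graph of $E$. We then show that comonotonicity forces this sequence to satisfy a summed weak MVI with the *same* parameter, up to a small remainder. Lemma 1 now bounds $G_T$, and a separate argument bounds $g_T$. The theorem follows because $F(z_T)+c_T=(G_T+mg_T)/N$. The complete proof is in Appendix A.

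## 5 Lower Bound in Arbitrary Norms

The Euclidean lower bound transfers to every norm. Guzmán and Nemirovski (2015) used Dvoretzky's theorem for a similar purpose in convex minimization.

**Proposition 1.** For every $T$ there is $n_0$ with the following property. For every norm on $\mathbb R^n$ with $n\ge n_0$, and every deterministic algorithm making $T$ calls to $F$, there is a monotone $L$-Lipschitz $F$ with a zero $z^*\ne z_0$ such that the output $z$ satisfies
$$\|F(z)\|_*\ge\frac{L\|z_0-z^*\|}{4(T+1)}.$$

*Proof.* Let $k=6T+4$. Yoon and Ryu (2021) prove that, for every deterministic $T$-call algorithm on Euclidean $\mathbb R^k$ started at $0$, there is a monotone $L$-Lipschitz $F_0$ with a zero $y^*\neq0$ such that the output $y$ satisfies $\|F_0(y)\|_2\ge L\|y^*\|_2/(T+1)$.

By Dvoretzky's theorem, for large $n$ there is a linear map $Q:\mathbb R^k\to\mathbb R^n$ with $\frac12\|y\|_2\le\|Qy\|_*\le\|y\|_2$. The operator $F(z)=QF_0(Q^\top(z-z_0))$ is monotone and $L$-Lipschitz. An algorithm run on $F$ induces an algorithm for $F_0$, so some $F_0$ forces $\|F(z)\|_*\ge L\|y^*\|_2/(2T+2)$. By the Hahn–Banach theorem, $Q^\top(z^*-z_0)=y^*$ for some $z^*$ with $\|z^*-z_0\|\le2\|y^*\|_2$. ∎

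## 6 Conclusion

Single-call acceleration under negative comonotonicity does not need an inner product, and the range $\rho>-\frac1{16L}$ is available in every norm. We do not know whether $\rho>-1/L$ is attainable outside Euclidean space. We also do not claim that the dependence on $K$ or $\delta$ is optimal.

## Appendix A: Missing Proofs in Section 4

### A.1 The Auxiliary Sequence Is Optimistic

Let $u_t=F(z_t)+c_t\in E(z_t)$, $V_t=\sum_{i=1}^tv_i$, and $e_t=(F(z_t)-F(z_{t-1}))/\beta_t$. The update rule gives $z_t-z_{t-1}=\beta_ts_t$, which proves (P2). It also gives
$$Nz_t=V_t+(N-t)v_t\quad(t\ge0),\qquad Nu_t=G_t+(N-t)g_t\quad(t\ge1),\tag{7}$$
the first by induction and the second by the definition of $g_t$. Next,
$$F(z_{t-1})-G_{t-1}/N+c_t=-\beta_tj_t/\gamma,\qquad z_t-p_t=\beta_td_t.\tag{8}$$
So (P1) follows from homogeneity of $\mathcal J$.

For $t\ge2$, (7) gives $u_t-u_{t-1}=\beta_t(g_t-g_{t-1})$. Hence $c_t-c_{t-1}=\beta_t(g_t-e_t-g_{t-1})$, and (P3) follows from monotonicity of $A$. The first iteration coincides with that of MOG, so (P4) holds. Therefore Lemma 1 applies.

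### A.2 A Norm-Free Identity

**Lemma 2.** Let $0\le\tau\le T$ and $b=N-\tau>0$. Let the sequences satisfy (7), and let $\tilde z,\tilde u,\tilde v,\tilde g$ satisfy
$$N\tilde z=V_\tau+b\tilde v,\qquad N\tilde u=G_\tau+b\tilde g.\tag{9}$$
Then, for every $z$,
$$\sum_{t\le\tau}\langle g_t,v_t-z\rangle+b\langle\tilde g,\tilde v-z\rangle=N\langle\tilde u,\tilde z-z\rangle+\sum_{t\le\tau}\frac{N^2\langle\tilde u-u_t,\tilde z-z_t\rangle}{(N-t)(N-t+1)}.$$

*Proof.* The terms containing $z$ agree by (9), so take $z=0$. Define the tail means
$$\bar v_t=\frac{N\tilde z-V_t}{N-t},\qquad\bar g_t=\frac{N\tilde u-G_t}{N-t}.$$
They equal $(\tilde z,\tilde u)$ at $t=0$ and $(\tilde v,\tilde g)$ at $t=\tau$. With $k=N-t$, we have $(k+1)\bar v_{t-1}=v_t+k\bar v_t$, and likewise for $g$. Expanding,
$$\langle g_t,v_t\rangle+k\langle\bar g_t,\bar v_t\rangle-(k+1)\langle\bar g_{t-1},\bar v_{t-1}\rangle=\frac k{k+1}\langle\bar g_t-g_t,\bar v_t-v_t\rangle.$$
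By (7), $k(\bar v_t-v_t)=N(\tilde z-z_t)$ and $k(\bar g_t-g_t)=N(\tilde u-u_t)$. Sum over $t=1,\dots,\tau$. ∎

### A.3 From Comonotonicity to a Summed Weak MVI

We first construct the comparison point. The next lemma is a Minty-type surjectivity statement. It allows arbitrarily large $\Gamma$, for which $E+\mathcal J(\cdot-p)/\Gamma$ need not be monotone.

**Lemma 3.** For all $p,w\in\mathbb R^n$ and $\Gamma>0$, there are $z$ and $u\in E(z)$ with $\Gamma(w-u)\in\mathcal J(z-p)$.

*Proof.* Let $a=\|p-z^*\|$ and $B>a$. Let $\phi_B(z)=\|z-p\|^2/(2\Gamma)$ on the ball $\|z-p\|\le B$, and $\phi_B=+\infty$ outside it. The interior of this ball contains $z^*\in\operatorname{dom}A$, so $A+\partial\phi_B$ is maximally monotone by Rockafellar's sum theorem. Thus
$$z\mapsto(I+A+\partial\phi_B)^{-1}(z-F(z)+w)$$
is a continuous map of the ball into itself. Brouwer's theorem yields $z$ and $u\in E(z)$ with $y:=w-u\in\partial\phi_B(z)$. If $\|z-p\|<B$, we are done.

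Suppose instead that $\|z-p\|=B$ for every $B>a$. Then $y=y_1+y_2$, where $y_1\in\mathcal J(z-p)/\Gamma$ and $y_2$ is normal to the ball. Each summand satisfies $\langle y_i,z-p\rangle=B\|y_i\|_*$. Consequently $\|y\|_*=\mu B$ and $\langle y,z-p\rangle=\mu B^2$ for some $\mu=\mu(B)\ge1/\Gamma$. It follows that
$$\mu B(B-a)-\|w\|_*(B+a)\le-\langle u,z-z^*\rangle\le\min\big\{(B+a)^2,\ r(\mu B+\|w\|_*)^2\big\}.$$
The first bound in the minimum holds because $A$ is monotone and $F$ is $1$-Lipschitz. The second is comonotonicity.

Divide by $B^2$ and let $B\to\infty$. By the first bound, $\mu(B)$ has a limit point $\mu_\infty\in[1/\Gamma,1]$. By the second, $\mu_\infty\le r\mu_\infty^2$. This contradicts $r<1$. ∎

**Lemma 4.** Let $0\le\tau\le T$, $b=N-\tau>0$ and $\Gamma>0$. There are $\tilde z$, $\tilde u\in E(\tilde z)$, $\tilde v$ and $\tilde g$ satisfying (9) such that $\|\tilde v-z^*\|=\Gamma\|\tilde g\|_*$ and
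$$\sum_{t\le\tau}\langle g_t,v_t-z^*\rangle\ge\Gamma b\|\tilde g\|_*^2-r\Big(|g|+\frac{2M+b\|\tilde g\|_*}{\sqrt b}\Big)^2.$$

*Proof.* Apply Lemma 3 with $p=(V_\tau+bz^*)/N$ and $w=G_\tau/N$ to obtain $(\tilde z,\tilde u)$. Define $\tilde v,\tilde g$ by (9). By homogeneity, $-\Gamma\tilde g\in\mathcal J(\tilde v-z^*)$. So $\|\tilde v-z^*\|=\Gamma\|\tilde g\|_*$ and $\langle\tilde g,\tilde v-z^*\rangle=-\Gamma\|\tilde g\|_*^2$.

By comonotonicity, the right side of Lemma 2 with $z=z^*$ is at least $-rP$, where
$$P=\frac{\|N\tilde u\|_*^2}N+\sum_{t\le\tau}\frac{\|N(\tilde u-u_t)\|_*^2}{(N-t)(N-t+1)}.$$
Put $Y=2M+b\|\tilde g\|_*$. By (7) and (9),
$$\|N\tilde u\|_*\le Y,\qquad\|N(\tilde u-u_t)\|_*\le(N-t)\|g_t\|_*+Y.$$
Moreover, $\frac1N+\sum_{t\le\tau}\frac1{(N-t)(N-t+1)}=\frac1b$. Minkowski's inequality in $\mathbb R^{\tau+1}$ now gives $\sqrt P\le|g|+Y/\sqrt b$. ∎

### A.4 Proof of Theorem 2

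We treat Regimes A and B in three steps, and then Regime C.

**Bounding $M$.** For each $0\le\tau\le T$, apply Lemma 4 with $\Gamma=7/\delta$. Note that $b\ge m$ and $r(1+\delta/2)\le\lambda$. By Young's inequality,
$$r\Big(|g|+\frac{2M+b\|\tilde g\|_*}{\sqrt b}\Big)^2\le\lambda|g|^2+\frac3\delta\Big(\frac{8M^2}b+2b\|\tilde g\|_*^2\Big)\le\lambda|g|^2+\frac{\eta M^2}{8K}+\frac{6b}\delta\|\tilde g\|_*^2.$$
Combining Lemmas 1 and 4 therefore gives (5) with $W_\tau=b\|\tilde g\|_*^2/\delta$. By (6) and $b\ge192K/(\delta\eta)$,
$$M\le9KR/\eta,\qquad\|\tilde g\|_*\le\delta R,\qquad\|\tilde v-z^*\|\le7R.$$
Definition 1 then gives $\|x_t-z_0\|\le3\eta M/K\le27R$. Hence, for the comparison point of any $\tau$ and for all $0\le t\le T$,
$$\|x_t-\tilde v\|+\|\tilde g\|_*\le S:=36R.\tag{10}$$

**Bounding $g_T$.** Let $\Delta=\max_{t\in[T]}\|d_t\|$ be attained at $t$, and take the comparison point for $\tau=t-1$. Then $b/N=\beta_t$. By (7) and (9),
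$$\tilde z-z_{t-1}=\beta_t(\tilde v-v_{t-1}),\qquad z_t-\tilde z=\beta_t(v_t-\tilde v).$$
Let $\tilde c=\tilde u-F(\tilde z)\in A(\tilde z)$. By (8) and (9),
$$c_t-\tilde c=F(\tilde z)-F(z_{t-1})-\beta_t(j_t/\gamma+\tilde g).$$
Monotonicity of $A$ and Lipschitz continuity of $F$ give
$$\langle j_t,v_t-\tilde v\rangle\le\gamma\big(\|\tilde g\|_*+\|\tilde v-v_{t-1}\|\big)\|v_t-\tilde v\|.$$
By (P1) and (10), this implies $\Delta^2-\Delta S\le\gamma(\Delta+S)^2$. Hence $(1-\gamma)\Delta^2\le3\Delta S+S^2$, and so $\Delta\le4S/(1-\gamma)$. Since $\gamma\ge1/20$ in both regimes,
$$\|g_T\|_*\le\frac{\|d_T\|}\gamma+\|s_T\|\le22\Delta+2S\le\frac{90S}{1-\gamma}.$$

**The Last Iterate.** By (7),
$$r^{tan}(z_T)\le\|u_T\|_*\le\frac{M+m\|g_T\|_*}N\le\frac{C'KR}{\delta\eta(1-\gamma)T}$$
for an absolute constant $C'$. In Regime A, $\eta=\delta/96$ and $1-\gamma=5/6$, which proves (A). In Regime B, $K\le16$, $\eta=(\delta/18)^3$ and $1-\gamma\ge\delta/6$, which proves (B).

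**Regime C.** Here $N=T$. Apply Lemma 2 with $\tau=T-1$ and $(\tilde z,\tilde u,\tilde v,\tilde g)=(z_T,u_T,v_T,g_T)$. Comonotonicity gives $\sum_{t\le T}\langle g_t,v_t-z^*\rangle\ge-rP$, with $P$ defined as in the proof of Lemma 4.

Apply Lemma 2 again, with $(g,u)$ in place of $(v,z)$ and with the reference point $0$. Since the norm is Euclidean, this shows $P=\sum_{t\le T}\|g_t\|_2^2$. As $r\le\lambda$, Lemma 1 at $\tau=T$ yields
$$\frac\eta2\|G_T\|_2^2\le R\|G_T\|_2+\frac{9R^2}\eta.$$
Therefore $\|u_T\|_2=\|G_T\|_2/T\le(1+\sqrt{19})R/(\eta T)\le580R/(\delta^2T)$. ∎

## Appendix B: Auxiliary Propositions

*Proof of Fact 1.*

**(1)** The conjugate of a $\sigma$-strongly convex function has a $1/\sigma$-Lipschitz gradient, and $\|\nabla\psi(y)\|=\sigma\|y\|_*$. The value $\sigma=p-1$ for $\ell_p$ and Schatten-$p$ is the sharp uniform convexity inequality of Ball et al. (1994).

**(2)** Let $q=2\ln n\ge2$ and $\psi=\|\cdot\|_q^2/(2K)$. The gradient of $\frac12\|\cdot\|_q^2$ is norm-preserving and $(q-1)$-Lipschitz from $\ell_q$ to its dual. Passing to $\ell_\infty$ and $\ell_1$ costs a factor $n^{2/q}=e\le3$. Since $e(q-1)\le K$ and $\|\cdot\|_q\ge\|\cdot\|_\infty$, all three conditions hold.

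**(3)** Let $q=p/(p-1)\in(1,2)$ and $\psi=\|\cdot\|_q^2/(2K)$. Then $K\nabla\psi(y)=\|y\|_q^{2-q}\varphi(y)$, where $\varphi(y)_i=\operatorname{sign}(y_i)|y_i|^{q-1}$. The first two conditions are immediate.

For the third, let $Y=\|y\|_q\ge Y'=\|y'\|_q$ and $h=\|y-y'\|_q$. Coordinatewise Hölder continuity gives $\|\varphi(y)-\varphi(y')\|_p\le2h^{q-1}$. Also,
$$(Y^{2-q}-Y'^{\,2-q})\|\varphi(y')\|_p\le Y-Y'\le\min\{h,Y\}\le Y^{2-q}h^{q-1}.$$
With $\epsilon=(25KT)^{-1/2}$, we obtain
$$\|\nabla\psi(y)-\nabla\psi(y')\|_p\le\frac3KY^{2-q}h^{q-1}\le\frac{3\epsilon^{q-2}}K\max\{h,\epsilon Y\}.$$
The prefactor is at most $1$ when $K\ge3^{2/q}(25T)^{2/q-1}$. This holds for $K=225\,T^{1-2/p}$.

**(4)** By John's theorem, there is a Hilbert norm with $\|y\|_*/\sqrt n\le\|y\|_H\le\|y\|_*$. Define a norm $\nu$ by
$$\nu(y)^2=\min_w\big\{\|y-w\|_*^2+n\|w\|_H^2\big\}.$$
Then $\frac12\|y\|_*^2\le\nu(y)^2\le\|y\|_*^2$, and hence $\|\nabla(\nu^2)(y)\|\le2\|y\|_*$. As a Moreau envelope, $\nu^2$ has a $2n$-Lipschitz gradient with respect to $\|\cdot\|_H$, and therefore with respect to $\|\cdot\|_*$. Take $\psi=\nu^2/(2n)$. ∎
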